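# PROJECTIVE CLUSTERING OF ARBITRARY REAL DATA: CORESETS AT A √k-FOLD INCREASE IN FLAT DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In $(j,k,z)$-projective clustering, $n$ points in $\mathbb{R}^d$ are fitted by $k$ flats of dimension $j$, and each point pays the $z$th power of its distance to the nearest flat. For $j,k\ge2$, arbitrary real inputs need not have small coresets. We ask how much the flats must be enlarged before data reduction becomes possible. For every fixed $z\ge1$, every input has a weighted sample of $k^{O_z(kj)}\widetilde O(\epsilon^{-2})$ points, independent of $n$, $d$ and the coordinates, with the following relaxed guarantee. For every query, the sample gives an estimate that is at most $1+\epsilon$ times the cost of the query. The estimate is also at least $1-\epsilon$ times the cost of an explicit enlargement of the query to $k$ flats of dimension $(1+o(1))\sqrt k\,(j+1)$. Such samples solve the distributed problem in one round with flats of this larger dimension. Conversely, for $j\ge2$ and $d\ge kj$, every one-round protocol with sufficiently small constant failure probability that outputs $k$ flats of dimension below $(1-o(1))\sqrt k\,(j-1)$ needs messages of nearly linear size, whatever its approximation factor.

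## 1 INTRODUCTION

Projective clustering describes a data set by a few low-dimensional flats. It contains $k$-means clustering and principal component analysis as special cases. Both of these problems have small summaries on all inputs, which is the basis of many algorithms for large or distributed data. Their common generalization does not.

A *$j$-flat* is an affine subspace of dimension at most $j$. Let $\mathcal F_{d,j,k}$ be the set of $k$-tuples $F=(F_1,\dots,F_k)$ of $j$-flats in $\mathbb R^d$, of arbitrary orientation. We call such a tuple a *query*. For a finite family $F$ of flats, a finite $X\subset\mathbb R^d$ and a fixed $z\ge1$, write

$$d(x,F)=\min_a d(x,F_a),\qquad \phi_F(x)=d(x,F)^z,\qquad \phi_F(X)=\sum_{x\in X}\phi_F(x).$$

Let $\mathrm{OPT}(X)$ be the minimum of $\phi_F(X)$ over $\mathcal F_{d,j,k}$. An $\epsilon$-coreset is a weighted subset of $X$ that preserves the cost of every query within a factor $1\pm\epsilon$. The standard construction samples each point according to its sensitivity $\sup_F\phi_F(x)/\phi_F(X)$ (Langberg & Schulman, 2010; Feldman & Langberg, 2011).

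Har-Peled (2004) showed that small coresets do not exist for covering points in $\mathbb R^3$ by two slabs, and his example also applies to sums of distances. One response is to restrict the input to bounded integer coordinates (Edwards & Varadarajan, 2005; Varadarajan & Xiao, 2012a;b; Tukan et al., 2022). Another is to restrict the queries. Anonymous (2027) bounds the total sensitivity for axis-aligned flats by $(j+k)^{O_z(\min\{j,k\})}\log n$ on all real inputs, and shows that the factor $\log n$ is needed.

A third response keeps all inputs and all queries, and allows larger flats in the answer. Every query lies in a single flat of dimension $k(j+1)-1$, and a single flat has coresets of size independent of $n$ and $d$ (Feldman et al., 2020; Lin et al., 2026). This uses a $k$-fold increase in dimension and discards the clusters.

We therefore ask: what is the smallest increase in dimension at which projective clustering of arbitrary real data admits data reduction? For $j\ge2$ and one-round summaries, the answer is a factor $\Theta(\sqrt k)$. The reason is that every obstruction that grows with $n$ involves only two flats at a time.

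**Our Results.** Let $F_a\vee F_b$ denote the affine hull of $F_a\cup F_b$, which has dimension at most $2j+1$. Define

$$F^\vee=(F_a\vee F_b)_{a,b\in[k]}.$$

Let $b(k,K)$ be the least $b$ such that some $K$ subsets of $[k]$, each of size at most $b$, contain all pairs between them. Fix such subsets, called *blocks*. Let $F^+$ consist of the affine hulls of $\bigcup_{a\in B}F_a$ over the blocks $B$. Then $F^+$ is a family of $K$ flats of dimension at most $(j+1)b(k,K)-1$, it does not depend on the data, and

$$\phi_{F^+}\le\phi_{F^\vee}\le\phi_F .$$

For $K=k$ we have $b(k,k)=(1+o(1))\sqrt k$. Throughout, $o(1)$ refers to $k\to\infty$.

Our summary $C$ consists of points $y_1,\dots,y_m\in X$, weights $\omega_i>0$ and a number $\kappa>0$. Besides the weighted cost $\phi_F(C)=\sum_i\omega_i\phi_F(y_i)$, we use the trimmed cost

$$\widehat\phi_F(C)=\min_{R\subseteq[m],\ \kappa|R|<1}\ \frac1{1-\kappa|R|}\sum_{i\notin R}\omega_i\phi_F(y_i).$$

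We call $C$ a *relaxed $\epsilon$-coreset* if

$$(1-\epsilon)\,\phi_{F^\vee}(X)\ \le\ \widehat\phi_F(C)\ \le\ (1+\epsilon)\,\phi_F(X)\qquad\text{for all }F\in\mathcal F_{d,j,k}. \tag{1}$$

**Theorem 1** (Informal statement of Theorems 5 and 9). *Let $j\ge1$ and $k\ge2$, and fix $z\ge1$. Every finite $X\subset\mathbb R^d$ satisfies*

$$\sum_{x\in X}\ \sup_{F\in\mathcal F_{d,j,k}}\frac{\phi_{F^\vee}(x)}{\phi_F(X)}\le k^{O_z(kj)}$$

*and has a relaxed $\epsilon$-coreset of size $k^{O_z(kj)}\epsilon^{-2}\log^3(2/\epsilon)$. For fixed $j,k,\epsilon$, it can be found with probability $0.9$ in $O(nd\log n)$ real operations.*

To measure whether the enlargement is needed, we use a model that does not refer to $F^\vee$. In a *one-round protocol*, each of several sites holds at most $n$ points. Each site sends one message, consisting of some of its points and some bits. A coordinator then outputs $K$ flats of dimension at most $J$. The protocol is an *$\alpha$-approximation* if their cost on the union $X$ of the inputs is at most $\alpha\,\mathrm{OPT}(X)$. The benchmark $\mathrm{OPT}$ always refers to $k$ flats of dimension $j$.

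**Theorem 2** (Informal statement of Corollary 10 and Theorem 12). *Fix $j\ge1$, $k\ge2$, $K\ge1$ and $z\ge1$.*

1. *If $J\ge(j+1)\,b(k,K)-1$, a $(1+\epsilon)$-approximation is possible in which each site sends a number of points independent of $n$ and $d$, and $O(\log\log n)$ bits per point.*
2. *Suppose that $J<(j-2)\,b(k,K)$, or that $k\ge3$ and $J<(j-1)\,b(k-1,K)$. For $d\ge kj$, a sufficiently large constant number of sites and a sufficiently small constant failure probability, every finite approximation factor requires messages of $\Omega(n/\log n)$ points or $\Omega(n)$ bits.*

For every $k$ and $K$, the optimal factor of increase in dimension thus tends to exactly $b(k,K)$ as $j\to\infty$. It is about $\sqrt k$ for $K=k$. It is $2$ for $K=\binom k2$, and no further constant number of flats lowers it. Table 1 shows the case $K=k$.

| Input | Queries | Dimension of the answer | Size for fixed $j,k,z,\epsilon$ | Source |
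|---|---|---|---|---|
| integers in $[-\Delta,\Delta]$ | all | $j$ | polylogarithmic in $n\Delta$, for fixed $d$ | Varadarajan & Xiao (2012b) |
| real | axis-aligned | $j$ | $\widetilde O(d\log n)$ | Anonymous (2027) |
| real | all | $k(j+1)-1$ | $O(1)$ | coresets for one flat |
| real | all | $(1+o(1))\sqrt k\,(j+1)$ | $O(1)$ | Theorem 9 |
| real | all | below $(1-o(1))\sqrt k\,(j-1)$ | $\Omega(n/\log n)$ | Theorem 12 |

Table 1: Summaries for projective clustering. The last row concerns one-round protocols with $O(\log n)$ bits per point, under the conditions of Theorem 2.

The results have three limitations. The lower estimate in (1) can be vacuous when $d\le2j+1$. Relaxed coresets of different sets can be combined, but we do not claim that they can be reduced repeatedly without enlarging the flats further. Finally, the size bound is exponential in $kj$. Lemma 13 shows that no bound polynomial in both $j$ and $k$ is possible for (1).

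### 1.1 Other Related Work

Bicriteria algorithms that use $O(k\log n)$ flats appear in Feldman & Langberg (2011). The streaming algorithm of Kerber & Raghvendra (2014) handles arbitrary real inputs with space linear in $n$. Our one-round model is a version of the composable coreset model of Indyk et al. (2014).

The closest combinatorial precedent is the theorem of Bárány & Lehel (1987) that a finite set in fixed dimension is covered by the axis-parallel boxes spanned by pairs from a bounded subset. Alon et al. (2006) reproved it using duality and $\epsilon$-nets. Our upper bound follows a similar plan without coordinates.

Several other ingredients are borrowed. The passage from covering statements to sensitivities is due to Varadarajan & Xiao (2012b). The reweighting loop is that of Clarkson (1995), and rescaling points by their own sampling probabilities is familiar from Lewis weights (Cohen & Peng, 2015). Lemma 8 uses a greedy subspace construction of the kind in Bucarelli et al. (2023). The lower bound starts from the example of Har-Peled (2004), and hides from each site which part of its input matters, as Assadi et al. (2016) do for matchings.

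## 2 PRELIMINARIES

**Notation.** Throughout, $j\ge1$, $k\ge2$ and $z\ge1$. We read $0/0$ as $0$, and write $P_E$ for the orthogonal projection onto a linear subspace $E$. Put

$$N=k^{2kj+3}+1,\qquad \Gamma=2j+3,\qquad S=128\,N\,\Gamma^z .$$

If $G$ is a flat and $\sum_v\mu_v=1$, projecting onto the normal space of $G$ gives

$$d\Big(\sum_v\mu_vy_v,\ G\Big)\le\sum_v|\mu_v|\,d(y_v,G). \tag{2}$$

The following facts about pair coverings are standard. A proof is in Appendix A.1.

**Lemma 3.** *We have $b(k,K)\ge\max\{2,\sqrt{k(k-1)/K}\}$. Moreover, $b(k,K)=2$ for $K\ge\binom k2$, and $b(k,k)=(1+o(1))\sqrt k$.*

The next lemma is where pairs enter. Its proof is the usual greedy proof of Ramsey's theorem.

**Lemma 4.** *Let $|V|\ge k^{2kj+2}$, and let each $u\in V$ have its own coloring $\chi_u:V\setminus\{u\}\to[k]$. There is a set $W\subseteq V$ of size $j+2$ such that, for every $u\in W$, the coloring $\chi_u$ takes at most two values on $W\setminus\{u\}$.*

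*Proof.* Let $L=kj+1$ and $V_0=V$. For $i=1,\dots,L$, pick $v_i\in V_{i-1}$ and partition the elements $u\in V_{i-1}\setminus\{v_i\}$ by the pair $(\chi_{v_i}(u),\chi_u(v_i))$. Let $V_i$ be a largest part, and let $(c_i,c_i')$ be its pair. Since $\lceil(k^{2r}-1)/k^2\rceil=k^{2(r-1)}$ for $r\ge1$, induction gives $|V_i|\ge k^{2(L-i)}$. In particular, $V_L\ne\emptyset$.

Some color $c'$ equals $c_i'$ for at least $j+1$ indices $i$. Let $W$ consist of $j+1$ such elements $v_i$, in order, followed by one element of $V_L$. Every element of $W$ gives color $c'$ to all earlier ones, and $v_i$ gives color $c_i$ to all later ones. □

## 3 UPPER BOUNDS ON RELAXED SENSITIVITY AND CORESET SIZE

The argument has three steps. We first show that, in any list of points, only boundedly many can be far from $F^\vee$ while all the others are close to $F$. We then turn this into a sampling distribution. Finally, we show that a sample of size independent of $d$ suffices. Deferred proofs are in Appendix A.

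**Theorem 5.** *For every finite $X\subset\mathbb R^d$,*

$$\sum_{x\in X}\ \sup_{F\in\mathcal F_{d,j,k}}\frac{\phi_{F^\vee}(x)}{\phi_F(X)}\le \frac S2=64\,(k^{2kj+3}+1)(2j+3)^z .$$

### 3.1 From two colors to domination

A *weighted point* is a pair $(x,w)$ with $w>0$. It is *dominated* by a nonempty list $Y$ of weighted points if

$$w\,d(x,F^\vee)\le\Gamma\max_{(y,w')\in Y}w'\,d(y,F)\qquad\text{for all }F\in\mathcal F_{d,j,k}.$$

**Lemma 6.** *In any list of at least two weighted points, fewer than $N$ entries fail to be dominated by the remaining entries.*

*Proof.* Suppose that the entries $(x_u,w_u)$, $u\in[N]$, all fail. Then each $u$ has a query $F^u$ with

$$w_u\,d\big(x_u,(F^u)^\vee\big)>\Gamma r_u,\qquad\text{where } r_u=\max_{v\in[N]\setminus\{u\}}w_v\,d(x_v,F^u). \tag{3}$$

Let $o$ be an index with smallest $r_o$. Among the other $N-1$ entries, a set $V$ of at least $k^{2kj+2}$ share a nearest flat $A$ in $F^o$. For $v\in V$, let $x_v'$ be the projection of $x_v$ onto $A$. Then $w_v\|x_v-x_v'\|\le r_o$.

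For distinct $u,v\in V$, let $\chi_u(v)$ be the index of a flat of $F^u$ nearest to $x_v$. Let $W$ be given by Lemma 4. The $j+2$ points $x_v'$, $v\in W$, lie in a $j$-flat. Hence there are $\lambda_v$, not all zero, with $\sum_v\lambda_v=0$ and $\sum_v\lambda_vx_v'=0$.

Choose $u\in W$ maximizing $|\lambda_u|/w_u$, and put $\mu_v=-\lambda_v/\lambda_u$ for $v\in W\setminus\{u\}$. Then

$$x_u'=\sum_v\mu_vx_v',\qquad \sum_v\mu_v=1,\qquad w_u|\mu_v|\le w_v .$$

The values of $\chi_u$ on $W\setminus\{u\}$ lie in some set $\{a,b\}$. Let $G=F^u_a\vee F^u_b$. Each of the $j+1$ indices $v\in W\setminus\{u\}$ satisfies $w_v\,d(x_v',G)\le r_o+r_u\le2r_u$. By (2),

$$w_u\,d(x_u,G)\le r_o+\sum_v w_v\,d(x_v',G)\le(2j+3)\,r_u .$$

This contradicts (3). □

### 3.2 From domination to sensitivity

Lemma 6 holds for arbitrary weights. We use this freedom to weight each point by its own sampling probability, which is what avoids a factor $\log n$. For a probability vector $p$ on $X$, a point $x\in X$ and a query $F$ with $\phi_{F^\vee}(x)>0$, define

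$$U_{x,F}(p)=\sum_{y\in X}\min\Big\{p_y,\ p_x\,\frac{\phi_F(y)}{\phi_{F^\vee}(x)}\Big\}.$$

This is a sum of minima of linear functions, so it is concave in $p$.

**Lemma 7.** *Let $|X|=n$, $\delta\in(0,1)$ and $T=\lceil8\ln(4n/\delta)\rceil$. A randomized algorithm finds a probability vector $p$ with all $p_x\ge1/(nT)$ such that, with probability at least $1-\delta/2$,*

$$U_{x,F}(p)\ge 2/S\qquad\text{whenever }\phi_{F^\vee}(x)>0. \tag{4}$$

*It uses $O_{j,k}(ndT)$ real operations, counting roots as operations.*

*Proof.* Let $M=16N$. Given a positive probability vector $q$, attach the weight $q_y^{-1/z}$ to each $y\in X$. Let $Y$ be a list of $M$ independent draws from $q$, and let $\pi_x(q)$ be the probability that $Y$ dominates $x$. Apply Lemma 6 to $M+1$ independent draws. By symmetry,

$$\sum_xq_x\big(1-\pi_x(q)\big)\le\frac N{M+1}\le\frac1{16}. \tag{5}$$

Fix $x$ and $F$ with $\phi_{F^\vee}(x)>0$, and let

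$$H=\{y\in X:\ \phi_F(y)/q_y\ge\Gamma^{-z}\phi_{F^\vee}(x)/q_x\}.$$

If $Y$ dominates $x$, then $Y$ meets $H$. Hence $\pi_x(q)\le M\sum_{y\in H}q_y$. Each $y\in H$ contributes at least $\Gamma^{-z}q_y$ to $U_{x,F}(q)$, so

$$U_{x,F}(q)\ge\frac{\pi_x(q)}{M\Gamma^z}. \tag{6}$$

The algorithm keeps a counter for each point, initially $1$. In round $t=1,\dots,T$, it lets $q^t$ be proportional to the counters and draws $Y$ from $q^t$. It then doubles the counter of every point that $Y$ does not dominate, with respect to the weights $(q^t_y)^{-1/z}$. The output is $p=\frac1T\sum_tq^t$. Since $q^1$ is uniform, $p_x\ge1/(nT)$.

By (5), the expected final sum of the counters is at most $ne^{T/16}$. By Markov's inequality, the probability that some counter is doubled at least $T/2$ times is at most $ne^{T/16}2^{-T/2}\le ne^{-T/4}$.

For each $x$, the Azuma–Hoeffding inequality shows that the number of rounds in which $x$ is dominated exceeds $\sum_t\pi_x(q^t)+T/4$ with probability at most $e^{-T/8}$. Thus, except with probability $2ne^{-T/8}\le\delta/2$, every $x$ has $\sum_t\pi_x(q^t)\ge T/4$. Concavity and (6) then give

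$$U_{x,F}(p)\ge\frac1T\sum_tU_{x,F}(q^t)\ge\frac1{4M\Gamma^z}=\frac2S .$$

Appendix A.2 shows that each domination test takes $O_{j,k}(d)$ operations. □

*Proof of Theorem 5.* By Lemma 7, some $p$ satisfies (4). Since $U_{x,F}(p)\le p_x\phi_F(X)/\phi_{F^\vee}(x)$, we obtain

$$\phi_{F^\vee}(x)\le\tfrac S2\,p_x\,\phi_F(X)\qquad\text{for all }x\text{ and }F. \tag{7}$$

Divide by $\phi_F(X)$, take the supremum over $F$, and sum over $x$. □

### 3.3 From sensitivity to a dimension-free sample

Inequality (7) alone would give a sampling error of $\epsilon\,\phi_F(X)$. This can be much larger than $\phi_{F^\vee}(X)$, so we use the stronger property (4) together with clipped costs. The next lemma bounds the complexity of clipped costs with no assumption on the norms or the weights. Its proof is in Appendix A.3.

**Lemma 8.** *Let $(y_i,w_i)$, $i\in[m]$, be weighted points in $\mathbb R^d$, where $m\ge2$, and let $\gamma\in(0,1]$. As $A$ ranges over $j$-flats and $\rho$ over positive reals, the vectors*

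$$\big(\min\{1,\ \rho\,w_i\,d(y_i,A)\}\big)_{i\in[m]}$$

*have a $\gamma$-cover in $\ell_\infty$ whose size has logarithm $O(j^4\gamma^{-2}\log(m/\gamma))$.*

**Theorem 9.** *Let $\epsilon,\delta\in(0,1/2)$. With probability at least $1-\delta$, sampling from the vector of Lemma 7 gives a relaxed $\epsilon$-coreset $C$ of size*

$$m=O_z\Big(\frac{S^2}{\epsilon^2}\Big(kj^4\log^3\frac S\epsilon+\log\frac1\delta\Big)\Big).$$

*On the same event, the untrimmed costs satisfy*

$$(1-\epsilon)\,\phi_{F^\vee}(X)\le\phi_F(C)\quad\text{and}\quad\phi_{F^\vee}(C)\le(1+\epsilon)\,\phi_F(X)\qquad\text{for all }F\in\mathcal F_{d,j,k}.$$

*Proof.* Assume (4). For $\tau>0$, let

$$G_F(\tau)=\sum_{y\in X}\min\{\phi_F(y),\ S\tau p_y\}.$$

We claim that

$$\min\{\phi_{F^\vee}(X),\,2\tau\}\le G_F(\tau)\le\phi_F(X). \tag{8}$$

The second inequality is clear. If $\phi_{F^\vee}(x)\le S\tau p_x$ for all $x$, then $G_F(\tau)\ge\phi_{F^\vee}(X)$, because $\phi_{F^\vee}\le\phi_F$. Otherwise, some $x$ has $S\tau p_x/\phi_{F^\vee}(x)<1$. Termwise comparison then gives $G_F(\tau)\ge S\tau\,U_{x,F}(p)\ge2\tau$. This proves (8).

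Draw $y_1,\dots,y_m$ independently from $p$. Set $\omega_i=1/(mp_{y_i})$ and $\kappa=S/m$, and let

$$\widehat G_F(\tau)=\sum_{i=1}^m\min\{\omega_i\phi_F(y_i),\ \kappa\tau\}.$$

The quantities $G_F(\tau)/(S\tau)$ and $\widehat G_F(\tau)/(S\tau)$ are the true and empirical means of

$$g_{F,\tau}(y)=\min_{a\in[k]}\ \min\{1,\ (S\tau p_y)^{-1/z}\,d(y,F_a)\}^z .$$

These functions take values in $[0,1]$, and $s\mapsto s^z$ is $z$-Lipschitz there. Apply Lemma 8 to each of the $k$ flats. On any $m$ points, the class has $\ell_\infty$ covering numbers with logarithm $O_z(kj^4\gamma^{-2}\log(m/\gamma))$.

Symmetrization and Dudley's entropy integral, truncated at $\gamma=m^{-1/2}$, bound the expected largest deviation between the two means by

$$O_z\big(\sqrt{kj^4/m}\,\log^{3/2}m\big).$$

By the bounded differences inequality, the largest deviation exceeds its expectation by more than $\sqrt{\ln(2/\delta)/(2m)}$ with probability at most $\delta/2$. For the stated $m$, the sum of these two terms is at most $\epsilon/(2S)$. Hence, with overall probability at least $1-\delta$,

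$$|\widehat G_F(\tau)-G_F(\tau)|\le\epsilon\tau/2\qquad\text{for all }F\text{ and all }\tau>0. \tag{9}$$

Since $\widehat G_F(\tau)=\min_{R\subseteq[m]}\big(\kappa\tau|R|+\sum_{i\notin R}\omega_i\phi_F(y_i)\big)$, we have

$$\widehat G_F(\tau)\ge\tau\iff\tau\le\widehat\phi_F(C). \tag{10}$$

We now make three choices of $\tau$. In each case, the conclusion is immediate if that choice is zero.

* Let $\tau=\widehat\phi_F(C)$. By (8)–(10), $(1-\epsilon/2)\tau\le G_F(\tau)\le\phi_F(X)$. This gives the upper bound in (1).
* Let $\tau=(1-\epsilon)\phi_{F^\vee}(X)$. By (8), $G_F(\tau)\ge(1+\epsilon)\tau$, so $\widehat G_F(\tau)\ge\tau$ by (9). Now (10) gives the lower bound in (1). It also gives the first untrimmed bound, since $\widehat\phi_F(C)\le\phi_F(C)$.
* Let $\tau=\phi_F(X)$. By (7), $\phi_{F^\vee}(y)\le\min\{\phi_F(y),S\tau p_y\}$ for all $y$. Hence $\phi_{F^\vee}(C)\le\widehat G_F(\tau)\le(1+\epsilon)\phi_F(X)$. □

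The map $F\mapsto F^\vee$ does not depend on the data, so the inequalities (1) for different sites can be added. This gives the following corollary, proved in Appendix A.4.

**Corollary 10.** *Let $J\ge(j+1)b(k,K)-1$ and $\epsilon,\delta\in(0,1/2)$. For any number $Q$ of sites, there is a one-round protocol that outputs $K$ flats of dimension at most $J$ and is a $(1+\epsilon)$-approximation with probability at least $1-\delta$. Each site sends*

$$k^{O_z(kj)}\,\epsilon^{-2}\big(\log^3(1/\epsilon)+\log(Q/\delta)\big)$$

*of its points, with $O(\log(\epsilon^{-1}\log(4nQ/\delta)))$ bits for each.*

*Remark 11.* If $F^\vee$ is replaced by the family of affine hulls of any $j+1$ flats of $F$, then Lemma 4 is not needed, and Lemma 6 holds with $N=k(j+1)+2$. The rest of the proof is unchanged. For this weaker guarantee and fixed $z$, the size is polynomial in $j$ and $k$.

## 4 LOWER BOUNDS ON DIMENSION AND CORESET SIZE

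We give two lower bounds, both valid for every $z\ge1$. The first applies to all one-round protocols, including those with shared randomness. The full proofs are in Appendix B.

**Theorem 12.** *Let $d\ge kj$ and $J\ge0$. Suppose that*

$$J<(j-2)\,b(k,K),\qquad\text{or that}\qquad k\ge3\ \text{ and }\ J<(j-1)\,b(k-1,K).$$

*There is a number $Q$, depending only on $j,k,K$, such that the following holds for all $n$ and all $\alpha\ge1$. Consider a one-round protocol for $Q$ sites with at most $n$ points each, which outputs $K$ flats of dimension at most $J$. Suppose that each message has at most $m$ points and $\beta$ bits, where*

$$m\log_2(n+1)+\beta+1\le\frac n{36\,Q^3}.$$

*Then, on some input, the protocol fails to be an $\alpha$-approximation with probability at least $1/(5Q)$.*

By Lemma 3, $b(k-1,k)\ge\sqrt{(k-1)(k-2)/k}$. This gives the last row of Table 1.

*Proof sketch.* The flats of a good solution share a line and are otherwise orthogonal. Each site is assigned a pair of them and holds points on a hyperbola. Early points of the hyperbola are close to the first flat, and late points are close to the second. One critical position is far from both. After a random rotation, no site can tell which position is critical, so short messages do not reveal whether it is occupied. The coordinator must therefore cover the critical positions of all sites, and this forces its flats to form a covering of pairs. □

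The second bound adapts the point-isolation argument of Anonymous (2027, Lemma 13), so that the isolated point also avoids $F^\vee$.

**Lemma 13.** *Let $r=\binom k2$, $h=\lceil k/2\rceil$ and $q=\lfloor(j+k-1)/r\rfloor$, and suppose that $q\ge1$. There is a set of at least $q^h/\binom rh$ points in $\{0,1\}^{j+k-1}$ such that every relaxed $\epsilon$-coreset with $\epsilon<1$ contains all of them. For fixed $k$, this number is $\Omega_k(j^{\lceil k/2\rceil})$.*

## A PROOFS FOR THE UPPER BOUNDS

### A.1 Proof of Lemma 3

Counting pairs gives $Kb(b-1)\ge k(k-1)$, which implies the lower bound. If $K\ge\binom k2$, each pair can be its own block.

For $K=k$ large, let $q$ be the largest prime with $v=q^2+q+1\le k$. The prime number theorem gives $k-v=o(k)$. Map $v$ elements of $[k]$ bijectively to the points of the projective plane of order $q$. Map the other elements to independent uniform points of that plane.

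Take the preimages of the $v$ lines as blocks. Any two points lie on a line, so the blocks contain all pairs. A block has $q+1$ elements of the first kind, and a binomial number of the second kind with mean $(k-v)(q+1)/v=o(\sqrt k)$. By Chernoff's inequality and a union bound, with positive probability every block has size at most $q+1+o(\sqrt k)+O(\log k)$. □

### A.2 Testing domination

A test involves $M+1$ points. Together with any query, they lie in a flat of dimension at most $D=\min\{d,\ M+k(j+1)\}$. Domination is invariant under isometries, so it can be tested on an isometric copy of the points in $\mathbb R^D$. Gram–Schmidt orthogonalization finds such a copy in $O(M^2d)$ operations.

Represent each flat by $j+1$ points that span it. Domination in $\mathbb R^D$ is then a first-order formula over the reals. Its length is bounded in terms of $j$ and $k$, and its free variables are the coordinates and the weights. By Tarski's quantifier elimination, it is equivalent to a f inite Boolean combination of polynomial inequalities in those variables. This can be evaluated in $O_{j,k}(1)$ operations. The constant is large, and we have not tried to reduce it. □

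### A.3 Proof of Lemma 8

Fix $A$ and $\rho$, and put $\nu_i=\rho w_i$. Let $I=\{i:\nu_i\,d(y_i,A)\le1\}$. If $I$ is empty, the vector is all ones, so assume $I\ne\emptyset$.

**A rough flat.** Let $y_i'$ be the projection of $y_i$ onto $A$. The vectors $\nu_i(y_i',1)\in\mathbb R^{d+1}$, $i\in I$, span a space of dimension at most $j+1$. Among them, choose a basis of maximum volume, indexed by $I_0$. By Cramer's rule, every $i\in I$ has a representation

$$y_i'=\sum_{l\in I_0}\mu_ly_l',\qquad\sum_l\mu_l=1,\qquad\nu_i|\mu_l|\le\nu_l .$$

Let $E_0$ be the affine hull of $\{y_l:l\in I_0\}$. For $i\in I$,

$$\nu_i\,d(y_i,E_0)\le\nu_i\|y_i-y_i'\|+\sum_{l\in I_0}\nu_l\|y_l-y_l'\|\le j+2 .$$

Let $I'=\{i:\nu_i\,d(y_i,E_0)\le j+2\}$. It contains $I$, so all entries outside $I'$ equal $1$. Given $E_0$, the set $I'$ is an initial segment in the order of $w_i\,d(y_i,E_0)$, so there are at most $m+1$ possibilities for it.

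**A refinement.** Translate so that $0\in E_0$. Let $W$ be the projection of $\operatorname{span}A$ onto $E_0^\perp$. Then $\dim W\le j+1$ and $A\subseteq E_0\oplus W$. Put $\theta=\gamma/(10(j+2))$.

Start with $E=E_0$, and write $v_i=y_i-P_Ey_i$. While some $i$ has $\|P_Wv_i\|>\theta\|v_i\|$, replace $E$ by $\operatorname{span}(E,y_i)$. Each step increases $\operatorname{tr}(P_WP_E)$ by more than $\theta^2$, and this trace is at most $j+1$. The final pair $(E_0,E)$ is therefore determined by $\ell=O(j^3\gamma^{-2})$ of the points.

Fix $i\in I'$. Write $e=P_Ey_i$, $v=v_i$ and $r=d(y_i,E_0)$, so that $\|v\|\le r$ and $\|P_We\|\le r$. Let $a$ be the point of $A$ nearest to $e$, and let $u=e-a$. If $P$ projects onto the direction space of $A$, then

$$d(y_i,A)^2=\|u\|^2+\|v\|^2+2\langle u,v\rangle-\|Pv\|^2 .$$

The vector $v$ is orthogonal to $E\supseteq E_0$, and $A\subseteq E_0\oplus W$. Hence $\|Pv\|\le\|P_Wv\|\le\theta\|v\|$, and

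$$|\langle u,v\rangle|=|\langle P_Wa,P_Wv\rangle|\le(r+\|u\|)\,\theta\|v\| .$$

Define

$$h_i=\big(\|u\|^2+\|v\|^2\big)^{1/2}=\big(d(P_Ey_i,A)^2+d(y_i,E)^2\big)^{1/2}.$$

The preceding bounds give $|d(y_i,A)^2-h_i^2|\le5\theta rh_i$, and so $|d(y_i,A)-h_i|\le5\theta r$. Since $\nu_ir\le j+2$, replacing $\nu_i\,d(y_i,A)$ by $\nu_ih_i$ changes it by at most $\gamma/2$.

**Counting.** There are $(m+1)^{O(\ell)}$ choices of $(E_0,E,I')$. Fix one. An orthogonal map that fixes $E$ pointwise does not change any $h_i$. We may thus assume that $A$ lies in a fixed subspace of dimension at most $\dim E+j+1$.

Describe $A$ by a point $a_0$ and by $j$ pairwise orthogonal vectors $f_l$, each a unit vector or zero. Then

$$d(e,A)^2=\|e-a_0\|^2-\sum_l\langle e-a_0,f_l\rangle^2 .$$

Each $(\nu_ih_i)^2$ is therefore a polynomial of degree at most $6$ in $O(j\ell)$ parameters, one of which is $\rho$.

We use the standard consequence of Warren (1968) that $s$ real polynomials of bounded degree in $t$ variables have at most $(Cs)^t$ sign patterns in $\{-,0,+\}^s$, for a constant $C$. Apply it to the polynomials $(\nu_ih_i)^2-(c\gamma/2)^2$, for $i\in I'$ and integers $0\le c\le\lceil2/\gamma\rceil$. There are $(m/\gamma)^{O(j\ell)}$ sign patterns. Each determines $\min\{1,\nu_ih_i\}$ within $\gamma/2$ for all $i\in I'$. This gives the required cover. □

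### A.4 Proof of Corollary 10

Let $\epsilon'=\epsilon/10$. Each nonempty site $s$ applies Theorem 9 with parameters $\epsilon'$ and $\delta/Q$ to obtain $C_s$. The numbers $m$ and $\kappa$ depend only on the parameters.

Each $m\omega_i$ lies in $[1,nT]$. The site rounds it down to a power of $1+\epsilon'$ and sends the exponent, which takes the stated number of bits. Rounding lowers each trimmed cost by a factor of at most $1+\epsilon'$.

The coordinator chooses a query $F$ that minimizes $\sum_s\widehat\phi_F(C_s)$ with the rounded weights. This sum is continuous and nondecreasing in the distances to the received points. Any flat can be translated to meet their convex hull without increasing any of those distances. A minimizer therefore exists by compactness.

The coordinator outputs $F^+$. With probability at least $1-\delta$, inequality (1) holds at every site. Summing it over the sites, once for $F$ and once for an optimal query, gives

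$$\phi_{F^+}(X)\le\phi_{F^\vee}(X)\le\frac{(1+\epsilon')^2}{1-\epsilon'}\,\mathrm{OPT}(X)\le(1+\epsilon)\,\mathrm{OPT}(X).\qquad\square$$

## B PROOFS FOR THE LOWER BOUNDS

### B.1 Proof of Theorem 12

Let $(k',h)=(k,\,j-2)$ under the first hypothesis, and $(k',h)=(k-1,\,j-1)$ under the second. In both cases $k'\ge2$, $h\ge1$ and $J<h\,b(k',K)$. Since $d\ge kj$, we can choose pairwise orthogonal $h$-dimensional linear subspaces $W_1,\dots,W_{k'}$ and a unit vector $e_0$ orthogonal to all of them.

**A set that is hard to cover.** For each pair $a<b$, choose $2hK+1$ points of the unit ball of $W_a\oplus W_b$. Choose them in affine general position in that space, with both components nonzero. Let $Z$ be the set of all these points, and let $Q=|Z|$.

Suppose that $K$ flats cover $Z$. For each pair $a<b$, one of them contains $2h+1$ of the corresponding points, and hence contains $W_a\oplus W_b$. The sets $\{a:W_a\subseteq G\}$, one for each flat $G$, therefore contain all pairs. So some flat has dimension at least $h\,b(k',K)>J$.

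It follows that every partition of $Z$ into $K$ parts has a part with $J+2$ affinely independent points. Affine independence is an open condition, and there are finitely many partitions. Hence there is $\eta>0$ such that

$$\max_{\zeta\in Z}d(\zeta,G)\ge\eta\quad\text{for every family }G\text{ of }K\text{ flats of dimension at most }J. \tag{11}$$

**The input.** Choose $\Lambda>1$ with $(\eta\Lambda)^z>\alpha nQ$. Let $t$ be uniform in $[n]$, and let $O$ be an independent Haar-random orthogonal matrix.

There is one site for each $\zeta\in Z$. Write $\zeta=u+v$ with $u\in W_a$, $v\in W_b$ and $a<b$. Define

$$q_\zeta=\Lambda^{-2t}v+\sqrt{1-\Lambda^{-4t}}\;\|v\|\,e_0,\qquad x_{\zeta,s}=O\big(\Lambda^{-s}u+\Lambda^{s}q_\zeta\big)\quad(s\in[n]).$$

Let the bits $B_{\zeta,s}$ be independent of each other and of $(t,O)$, each equal to $1$ with probability $1/Q$. Site $\zeta$ holds the points $x_{\zeta,s}$ with $B_{\zeta,s}=1$.

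The positions available to this site are determined by the frame $R_\zeta=(Ou,Oq_\zeta)$. For every value of $t$, this frame is a uniformly random orthogonal pair with lengths $\|u\|$ and $\|v\|$. Thus each single frame $R_\zeta$ is independent of $t$.

**When the protocol fails.** Let $V_a=O(\mathbb Re_0\oplus W_a)$, which has dimension $h+1$. For $\zeta$ as above,

$$d(x_{\zeta,s},V_a)\le\Lambda^{s-2t},\qquad d(x_{\zeta,s},V_b)\le\Lambda^{-s}.$$

Every point with $s\ne t$ is therefore within $\Lambda^{-t-1}$ of one of these flats.

Suppose that exactly one point with $s=t$ is present. Under the first hypothesis, we can cover it by raising the dimension of $V_1$ from $j-1$ to $j$. Under the second, we can cover it with the spare $k$th flat. In either case,

$$\mathrm{OPT}(X)\le nQ\,\Lambda^{-(t+1)z}.$$

Applying $O^{-1}$ and then projecting onto $e_0^\perp$ maps $x_{\zeta,t}$ to $\Lambda^{-t}\zeta$. This map increases neither distances nor dimensions. By (11), the output $G$ has $d(x_{\zeta^*,t},G)\ge\eta\Lambda^{-t}$ for some $\zeta^*$, which we fix as a function of $G$, $t$ and $O$. By the choice of $\Lambda$, the protocol fails on the event

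$$\mathcal E=\{B_{\zeta^*,t}=1\ \text{ and }\ B_{\zeta,t}=0\text{ for all }\zeta\ne\zeta^*\}.$$

**The messages reveal little.** It suffices to bound $\Pr[\mathcal E]$ from below for each fixed value of the protocol's randomness. Let $M_\zeta$ be the message of site $\zeta$, with each point $x_{\zeta,s}$ replaced by its index $s$. It is a function of $R_\zeta$ and $(B_{\zeta,s})_s$. It takes at most $2^L$ values, where $L=m\log_2(n+1)+\beta+1$. The output is a function of $t$, $O$ and $M=(M_\zeta)_\zeta$.

For a fixed frame $R$, let $\iota_\zeta(s,R)$ be the mutual information, in bits, between $B_{\zeta,s}$ and the message $M_\zeta$ sent with that frame. The bits are independent, so $\sum_s\iota_\zeta(s,R)\le L$. Since $t$ is uniform and independent of $R_\zeta$,

$$I(B_{\zeta,t};M_\zeta\mid t,O)=\mathbb E\,\iota_\zeta(t,R_\zeta)\le L/n .$$

Given $(t,O)$, the sites are independent. With $B=(B_{\zeta,t})_\zeta$, which is independent of $(t,O)$, we obtain

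$$I(B;\,M,t,O)=\sum_\zeta I(B_{\zeta,t};M_\zeta\mid t,O)\le\frac{QL}n\le\frac1{36Q^2}.$$

By Pinsker's inequality, the joint law of $B$ and $(M,t,O)$ is within total variation distance $1/(6Q)$ of the product of its marginals. Under the product law, $\zeta^*$ is independent of $B$, so $\mathcal E$ has probability $Q^{-1}(1-1/Q)^{Q-1}\ge1/(eQ)$. Hence

$$\Pr[\mathcal E]\ge\frac1{eQ}-\frac1{6Q}>\frac1{5Q}.$$

Averaging over the protocol's randomness and over the input distribution gives an input with at least this failure probability. □

### B.2 Proof of Lemma 13

Label $rq$ of the $j+k-1$ coordinates by pairs $(e,s)$, where $e$ is a two-element subset of $[k]$ and $s\in[q]$. For a word $c=(c_e)_e\in[q]^r$, let $x_c$ have ones exactly in the coordinates $(e,c_e)$.

At most $\binom rh q^{r-h}$ words agree with a given word in $h$ or more positions. Greedy selection thus gives at least $q^h/\binom rh$ words, any two of which agree in at most $h-1<k/2$ positions. Let $X$ be the corresponding set of points.

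Fix a selected word $c$, and define the query $F$ by

$$F_a=\{y:\ y_{(e,c_e)}=0\text{ for all }e\ni a\},\qquad a\in[k].$$

Each $F_a$ has codimension $k-1$, so it is a $j$-flat.

For any other selected word $c'$, there are fewer than $k/2$ pairs $e$ with $c_e=c_e'$. Some $a\in[k]$ belongs to none of them, and then $x_{c'}\in F_a$. Thus $\phi_F$ vanishes on $X\setminus\{x_c\}$.

For $e=\{a,b\}$, the flat $F_a\vee F_b$ lies in the hyperplane $y_{(e,c_e)}=0$. Hence $\phi_{F^\vee}(x_c)\ge1$. A summary that omits $x_c$ has $\widehat\phi_F(C)=0$, which violates (1). □
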